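\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Order-Optimal Replanning, Information and Energy Budgets for Temporal Logic Control of Linear Time-Invariant Systems with Stochastic Wind}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu, Julius, Topcu and Chow meet metric temporal logic (MTL) specifications under Brownian wind noise by following a precomputed input and changing to another one when the state strays. We determine how much such replanning can achieve. The task is to keep the output of a linear system within $\delta$ of its nominal value over a fixed horizon, with failure probability at most $\epsilon\le1/4$, under every gust of $L^2$ norm at most $\gamma$. Let $\beta=\sqrt{\log(1/\epsilon)}+\gamma$. Suppose that the modes differ only in their forcing terms, that the wind reaches the output with relative degree $r$, and that the inputs have no amplitude limits. A rank test then gives a dichotomy: either no controller improves the order $\beta$ of the feedforward margin, or every positive margin is attainable. In the second case, for $\delta$ below a constant multiple of $\beta$, we find the least number of replannings, of bits and of decision instants, and the least input energy, up to factors that depend only on the system and the horizon. One controller meets all four budgets on every sample path. In particular, the best margin with $K$ replannings has order $K^{1/2-r}+\beta K^{-r}$. The lower bounds also hold, mode by mode, for switched linear systems with a fixed schedule.
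\end{abstract}

\section{Introduction}
Wind generation makes the grid frequency a random process, while the requirements on that frequency come with hard limits and deadlines. Xu, Julius, Topcu and Chow \cite{Xu} write these requirements in MTL and control a wind turbine generator (WTG) and an energy storage system in two steps. They first compute an input for the noise-free system that meets the specification with a margin. The noise part of this margin is proportional to $\epsilon^{-1/2}$, where $\epsilon$ is the allowed failure probability. They then store several such inputs and change from one to another when the state leaves the neighbourhood of the current nominal trajectory. The second step adds robustness, but it is certified with the same margin and the same $\epsilon$ as the first.

This leaves open what changing plans can buy. How small can the margin and the failure probability be if the controller may change its plan only $K$ times, may decide only at $M$ instants, may produce only $N$ different input signals, or may spend only a given energy? We answer the four questions up to constant factors for linear time-invariant systems with switched forcing, a class that contains the four-bus model of \cite{Xu}.

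\subsection{Related Works}
For a given closed loop, tubes whose radius grows like $\sqrt{\log(1/\epsilon)}$ are known even for nonlinear dynamics \cite{Liu}, and they have been used for temporal logic synthesis with feedback \cite{Ma}. Minimum-energy steering of a noisy linear system to a terminal state is studied in \cite{Sharma}. The rank test below is the classical solvability condition for almost disturbance decoupling \cite{Willems}. Our concern is the cost of achieving the decoupling.

Event-triggered schemes that are optimal in mean square are known for scalar Markov processes \cite{Astrom,Rabi,Guo}, and bit rate bounds in mean square are known for vector Gauss--Markov processes \cite{Cuvelier}. The closest results in the supremum norm come from approximation theory. Splines with $K$ free knots approximate $(r-1)$-fold integrated Brownian motion with mean error of order $K^{1/2-r}$, and equidistant knots lose a factor $\sqrt{\log K}$; see \cite{Creutzig} and the references there. Quantization errors of Gaussian processes are tied to small ball probabilities \cite{Dereich}, and the rate $K^{-r}$ for Sobolev balls is due to Birman and Solomyak \cite{Birman}. These approximations may look ahead, and they are not charged for input energy. Lifshits and Setterqvist \cite{Lifshits} study the long-run energy needed to follow a scalar Brownian motion within a fixed distance, with and without look-ahead. This corresponds to the term $1/\delta$ in the case $r=\nu=1$ of our energy formula.

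We borrow three ideas: multiscale quantization from wavelet coding \cite{Cohen}, reconstruction from past samples \cite{Butzer}, and the halving argument of online learning \cite{Littlestone}. To our knowledge, the joint dependence on margin, failure probability and gust size for causal controllers, the multivariable energy exponents, and the simultaneous optimality are new.

\subsection{Contributions and Advantages}
\noindent\textbf{1. Lower bounds for every causal controller:} For a switched linear system with a fixed schedule, a mode that fails the rank test forces a margin of the feedforward order (Theorem \ref{th1}). A mode that passes it, and in which the wind reaches the output, gives lower bounds on all four budgets for smaller margins (Theorem \ref{th2}).

\noindent\textbf{2. One controller that attains all four bounds:} If the modes share their matrices, the rank test holds and the input amplitudes are unconstrained, then a single controller matches the four bounds (Theorem \ref{th3}). Up to constants, there is therefore no trade-off among the budgets. Neither stability nor a minimum phase property is needed.

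\noindent\textbf{3. The price of reliability for an MTL specification:} In the same setting, take a formula that bounds all outputs and that the nominal trajectory satisfies robustly. As $\epsilon\to0$, the least number of replannings has order $(\log\frac1\epsilon)^{1/(2r)}$. The least $L^2$ norm of the input correction has order $(\log\frac1\epsilon)^{\rho/2}$, where $\rho\ge1$ is a rational number read off from the transfer matrices at infinity (Corollary \ref{cor}).

\section{Preliminaries}
\subsection{Switched Stochastic Control Systems}
We scale time so that the horizon is $[0,1]$ and consider
\begin{equation}\label{sys}
\begin{split}
dx&=(A_qx+B_qu+f_q)\,dt+\Sigma_q\,dz,\\
y&=C_qx+D_qu .
\end{split}
\end{equation}
The initial state is given. The mode $q=q(t)$ follows a fixed schedule with finitely many dwell intervals, and every mode occurs in it. The wind signal is
\[
z(t)=w(t)+\int_0^tg(s)\,ds,
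\]
where $w$ is a standard vector Brownian motion and $g$ is a deterministic gust unknown to the controller. We write $P_g$ for the law of $z$. Integrals against $dz$ have piecewise smooth integrands and are defined pathwise by parts. The norms $\norm{\cdot}_2$ and $\norm{\cdot}_\infty$ are those of $L^2$ and $L^\infty$.

Fix a nominal input $u^*\in L^2$, and let $y^*$ be its output when $z=0$. Put $v=u-u^*$ and $e=y-y^*$.

\begin{definition}[Safe Controller]
A \textbf{controller} is a Borel map from continuous paths $z$ to inputs $u\in L^2$ such that $u|_{[0,t]}$ depends only on $z|_{[0,t]}$. It is \textbf{$(\delta,\epsilon,\gamma)$-safe} if
\[
P_g\{\norm{e}_\infty\le\delta\}\ge1-\epsilon\quad\text{whenever }\norm{g}_2\le\gamma .
\]
\end{definition}

\begin{definition}[Budgets]
The following properties are required on every path.
\begin{itemize}
\item A controller uses \textbf{$K$ replannings} if there are stopping times $0=T_0\le\dots\le T_{K+1}=1$ and plans $u^0,\dots,u^K\in L^2$ such that $u^k$ is determined by $z$ up to time $T_k$, and $u=u^k$ on $(T_k,T_{k+1})$.
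\item It uses \textbf{$M$ decision instants} if it has such a representation with $K=M$ and deterministic times $T_k$.
\item It uses \textbf{$N$ signals}, or $\log_2N$ bits, if the map $z\mapsto u$ takes at most $N$ values.
\item It has \textbf{energy budget $J$} if $\norm{v}_2\le J$.
\end{itemize}
\end{definition}

For the feedback law of \cite{Xu}, $M$ is the number of time instants and $K$ bounds the number of jumps within the stored data. That law splices stored inputs, so $N$ counts the splices it can produce and not the stored trajectories.

Throughout, $0<\epsilon\le1/4$, $\gamma\ge0$, and
\[
\beta=\sqrt{\log(1/\epsilon)}+\gamma\ge1 .
\]
A gust is admissible if $\norm g_2\le\gamma$. The symbols $\lesssim,\gtrsim,\asymp$ and the constants $c,c_0,c_1,\dots>0$ may depend on the system and the schedule, but not on $\delta,\epsilon,\gamma$ or the controller. We write $a_+=\max(a,0)$ and $\log_+a=(\log a)_+$.

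We use Gaussian concentration in the following form \cite{Bogachev}. Let $F$ be a continuous functional with $|F(z+\int_0^\cdot g)-F(z)|\le\Gamma\norm g_2$ for all $z$ and $g$. Then $F(w)>\E F(w)+\Gamma t$ has probability at most $e^{-t^2/2}$. Hence, for a fixed integer $m\ge1$ and every admissible gust,
\begin{equation}\label{conc}
P_g\{F(z)\le \E F(w)+c_m\Gamma\beta\}\ge1-\epsilon/m .
\end{equation}

\subsection{Metric Temporal Logic (MTL)}
We use MTL formulas over $y$ with the continuous-time semantics of \cite{Fainekos}. Only the following property matters.

\begin{definition}[Confining Formula]
A formula $\varphi$ is \textbf{confining} around $y^*$ if there are $\delta_-,\delta_+>0$ such that every $y$ with $\sup_t|y(t)-y^*(t)|\le\delta_-$ satisfies $\varphi$, and every $y$ that satisfies $\varphi$ has $\norm{y-y^*}_\infty\le\delta_+$.
\end{definition}

The formulas $\bigwedge_k\Box_{[\tau_k,1]}p_k$ of \cite{Xu} are confining when $\tau_1=0$, the predicate $p_1$ bounds every coordinate of $y$, and $y^*$ has positive robustness degree.

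\subsection{Structure at Infinity}\label{inf}
Fix a mode, drop its index, and let
\[
G_u=C(sI-A)^{-1}B+D,\qquad G_w=C(sI-A)^{-1}\Sigma .
\]
A square rational matrix is biproper if it and its inverse are proper. By the Smith--McMillan form at infinity \cite{Vardulakis}, there are biproper $U$ and $V$ with
\[
UG_uV=\begin{bmatrix}\diag(s^{-\nu_1},\dots,s^{-\nu_d})&0\\0&0\end{bmatrix},
\]
where $d=\rank G_u$ and the $\nu_i\ge0$ are integers. Let $\mathcal I$ index the nonzero rows of $UG_w$. For $i\in\mathcal I$, let $r_i\ge1$ be the relative degree of row $i$, that is, the least relative degree of its entries. Its impulse response $H_i$ then satisfies $|H_i(t)|\asymp t^{r_i-1}$ near zero. If $G_w\ne0$, then $U(\infty)$ being invertible gives
\[
r:=\min_{i\in\mathcal I}r_i=\min\{j\ge1:CA^{j-1}\Sigma\ne0\}.
\]
The \textbf{rank test} is the condition
\begin{equation}\label{rank}
\rank\,[\,G_u\ \ G_w\,]=\rank G_u
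\end{equation}
over the rational functions. It holds exactly when $\mathcal I\subset\{1,\dots,d\}$.

On a finite interval, a proper rational matrix acts as a constant matrix plus convolution with a continuous kernel. It is therefore causal and bounded on $L^2$ and on $L^\infty$. Suppose that the mode is active from time $0$, and put $\tilde e=Ue$ and $\tilde v=V^{-1}v$. Then $\norm{\tilde e}_\infty\asymp\norm e_\infty$, $\norm{\tilde v}_2\asymp\norm v_2$, and
\begin{equation}\label{chan}
\tilde e_i=\mathsf I^{\nu_i}\tilde v_i+Y_i,\qquad Y_i(t)=\int_0^tH_i(t-s)\,dz(s),
\end{equation}
where $\mathsf I$ is integration from $0$. The first term is absent for $i>d$, and $Y_i=0$ for $i\notin\mathcal I$.

The budgets will be expressed through
\begin{align}
K_r&=\delta^{-\frac{2}{2r-1}}+(\beta/\delta)^{\frac1r},\label{Kr}\\
M_r&=\Big(\frac{\beta^2+\log_+(1/\delta)}{\delta^2}\Big)^{\frac1{2r-1}},\label{Mr}\\
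J_{r,\nu}&=\beta+\delta^{1-\frac{2\nu}{2r-1}}+\delta\,(\beta/\delta)^{\frac{2\nu-1}{2r-1}} .\label{Jr}
\end{align}
When $G_w\neq0$ and (\ref{rank}) holds, we put $J_*=\max_{i\in\mathcal I}J_{r_i,\nu_i}$.

\section{Causal Prediction and Encoding of the Wind Response}
\subsection{A Limit on Prediction}
All our lower bounds come from one inequality. Take $L$ disjoint cells $(t_l,t_l+\tau)$ in increasing order and a nonzero smooth row vector function $\kappa$ on $[0,\tau]$. Put
\begin{equation}\label{xi}
\xi_l=\int_0^\tau\kappa(s)\,dz(t_l+s),\qquad\sigma=\norm\kappa_2 .
\end{equation}
Let $a_l$ be any Borel function of $z|_{[0,t_l]}$. Cell $l$ is a \textbf{miss} if $|a_l+\xi_l|>\Delta$.

\begin{proposition}\label{pred}
(a) If for every admissible gust there are at most $L/8$ misses with probability at least $1-\epsilon$, then $\Delta\gtrsim\sigma(1+\beta/\sqrt L)$.

(b) If for every admissible gust there is no miss with probability at least $1-\epsilon$, then $\Delta\gtrsim\sigma(\beta+\sqrt{\log L})$.
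\end{proposition}

\begin{IEEEproof}
(a) Under every admissible gust, the expected number of misses is at most $L/8+\epsilon L\le3L/8$. Let $\lambda=\Delta/\sigma$ and $\pi=P\{|Z|>\lambda\}$, with $Z$ standard normal.

For $g=0$, the variable $\xi_l$ is independent of $z|_{[0,t_l]}$ and has the law of $\sigma Z$. Among intervals of a given length, the centred one has the largest Gaussian measure. So each cell is a miss with conditional probability at least $\pi$. Hence $\pi\le3/8$, which gives $\lambda\ge1/2$ and therefore $\pi\ge e^{-c\lambda^2}$. All cells are misses with probability at least $\pi^L$, so $\pi^L\le\epsilon$ and $\lambda^2\gtrsim\log(1/\epsilon)/L$.

Next take independent uniform signs $\varsigma_l$. Let $g(t_l+s)=\varsigma_l\gamma\kappa(s)^T/(\sigma\sqrt L)$ on the cells and $g=0$ elsewhere, so that $\norm g_2=\gamma$. This adds $\varsigma_l\gamma\sigma/\sqrt L$ to $\xi_l$, while $a_l$ does not depend on $\varsigma_l$. If $\gamma/\sqrt L>\lambda$, at least one of the two values of $\varsigma_l$ gives a miss. The expected number of misses, averaged over the signs, is then at least $L/2$, a contradiction. Thus $\lambda\ge\gamma/\sqrt L$.

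(b) Part (a) for the first cell alone gives $\lambda\ge1/2$ and $\lambda\gtrsim\beta$. For $g=0$ we have $3/4\le(1-\pi)^L$. Hence $e^{-c\lambda^2}\le\pi\le1/L$.
\end{IEEEproof}

\subsection{A Causal Multiscale Expansion}
Fix $r\ge1$ and a smooth function $\theta$, supported in $[0,2]$, with $\sum_{k\in\mathbb Z}\theta(t-k)=1$. For a sequence $p=(p_k)_{k\in\mathbb Z}$, let $\Pi_kp$ be the polynomial of degree at most $r$ that interpolates $p$ at $k-r,\dots,k$. Put
\[
Qp(t)=\sum_k\theta(t-k)\,\Pi_kp(t).
\]
The function $Qp$ is smooth. On $[k,k+1]$ it depends only on $p_{k-r-1},\dots,p_k$, and it is bounded by a constant times their largest modulus. If these values lie on a polynomial of degree at most $r$, then $Qp$ equals that polynomial on $[k,k+1]$. We write $\nabla p_k=p_k-p_{k-1}$.

\begin{proposition}\label{atoms}
There are smooth functions $\psi_0,\psi_1$, supported in $[0,2r+4]$, such that whenever $p_k=0$ for $k\le0$,
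\[
Qp(t)-Q[(p_{2k})_k](t/2)=\sum_{k\ge1}\nabla^{r+1}p_k\;\psi_{k\bmod2}(t-k).
\]
\end{proposition}

\begin{IEEEproof}
Call the left side $\mathcal Dp(t)$. It is linear in $p$ and commutes with even shifts. It depends only on the $p_l$ with $t-2r-4\le l<t$, and it vanishes if these lie on a polynomial of degree at most $r$. Let $p^{(k)}_l=\binom{l-k+r}{r}$ for $l\ge k$, and $p^{(k)}_l=0$ otherwise. Summing $r+1$ times gives $p=\sum_k(\nabla^{r+1}p_k)\,p^{(k)}$. The function $\mathcal Dp^{(k)}$ vanishes outside $[k,k+2r+4]$. Take $\psi_k(t)=\mathcal Dp^{(k)}(t+k)$ for $k=0,1$.
\end{IEEEproof}

We also need the following standard Bessel inequality.

\begin{proposition}\label{bessel}
Let $\chi$ have compact support, bounded variation and integral zero. Let $h_j=2^{-j}h_0$ and $\chi_{jk}(t)=h_j^{-1/2}\chi(t/h_j-k)$. Then, with constants depending only on $\chi$,
\[
\Big\lVert\sum_{j,k}\alpha_{jk}\chi_{jk}\Big\rVert_2^2\lesssim\sum_{j,k}\alpha_{jk}^2,\qquad\sum_{j,k}\langle f,\chi_{jk}\rangle^2\lesssim\norm f_2^2 .
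\]
\end{proposition}

\begin{IEEEproof}
Let $j'\ge j$. Since $\chi_{j'k'}$ has integral zero, $|\langle\chi_{jk},\chi_{j'k'}\rangle|$ is at most its $L^1$ norm times the variation of $\chi_{jk}$ on its supporting interval. The supporting intervals of each level have bounded overlap. So the sum of these terms over $k'$, and also their sum over $k$, is $\lesssim(h_{j'}/h_j)^{1/2}$. By Schur's test, block $(j,j')$ of the Gram matrix has norm $\lesssim2^{-|j-j'|/2}$. The Gram matrix is therefore bounded on $\ell^2$, which gives both claims.
\end{IEEEproof}

\subsection{The Encoder}\label{enc}
Let $H$ be a smooth row vector function with $H(t)=O(t^{r-1})$ at zero. Let $Y(t)=\int_0^tH(t-s)\,dz(s)$, with $Y=0$ for $t\le0$. For $0<\delta\le\beta$ put
\[
n=\lceil K_r\rceil,\qquad h_j=2^{-j}/n,\qquad\eta_j=2^{-j/4}\delta .
\]
Let $\ell\ge0$ be the least integer with $1/h_\ell\ge M_r$. Since $1\le K_r\le2M_r$ and $M_r\ge1$, we have $1/h_\ell\le3M_r$.

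Let $Y^j=(Y(kh_j))_k$ be the samples of level $j$, and let $[a]$ denote $a$ rounded towards zero. Put $p_k=[Y^0_k/\delta]$. For $1\le k\le1/h_j$ define the integers
\begin{equation}\label{code}
b_{0k}=\nabla^rp_k,\qquad b_{jk}=\big[\nabla^{r+1}Y^j_k/\eta_j\big]\quad(1\le j\le\ell).
\end{equation}
The entry $b_{jk}$ is available at time $kh_j$, its \textbf{time stamp}. The sequence $p$ is recovered from $(b_{0k})$ by summation. The array $b$ is decoded as
\begin{equation}\label{S}
S(t)=\delta\,Qp\Big(\frac t{h_0}\Big)+\sum_{j=1}^\ell\sum_k\eta_jb_{jk}\,\psi_{k\bmod2}\Big(\frac t{h_j}-k\Big).
\end{equation}
The function $S$ is smooth and vanishes for $t\le0$. On $[0,t]$ it depends only on entries with time stamps before $t$.

\begin{proposition}\label{track}
Fix integers $\nu\ge0$ and $m\ge1$. For $0<\delta\le\beta$ there is a set $E$ of paths, with $P_g(E)\ge1-\epsilon/m$ for every admissible gust, on which
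\begin{itemize}
\item[(i)] $\norm{Y-S}_\infty\lesssim\delta$;
\item[(ii)] $\sum_kb_{jk}^2\lesssim2^{-j/2}n$ for $0\le j\le\ell$;
\item[(iii)] $\norm{S^{(\nu)}}_2\lesssim J_{r,\nu}$.
\end{itemize}
The constants depend only on $H,r,\nu,m$.
\end{proposition}

\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

The steps $\eta_j$ decay fast enough for the rounding errors to be summable. They decay more slowly than the typical differences of level $j$, which have size $O(h_j^{r-1/2})$. Thus the fine levels are mostly zero, and they respond only to unusually sharp movements of the wind.

\section{Stochastic Controller Synthesis}
\subsection{Limits of Feedforward Control}
\begin{theorem}\label{th1}
There are $c_0\in(0,1]$ and $c_1$ such that the following hold for (\ref{sys}).

(a) The feedforward controller $u=u^*$ is $(\delta,\epsilon,\gamma)$-safe if $\delta\ge c_1\beta$. If $G_w\ne0$ in some mode, then no deterministic input is safe for $\delta\le c_0\beta$.

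(b) If some mode fails the rank test (\ref{rank}), then no controller is safe for $\delta\le c_0\beta$.
\end{theorem}

\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

Part (a) is a standard Gaussian estimate. It identifies $\delta\lesssim\beta$ as the range in which feedback is needed.

\subsection{Feedback Controller Synthesis}
\begin{theorem}\label{th2}
Suppose that a mode of (\ref{sys}) has $G_w\ne0$ and passes the rank test, and define $r$ and $J_*$ from that mode. If $c_0$ is small enough and $0<\delta\le c_0\beta$, then any budgets of any $(\delta,\epsilon,\gamma)$-safe controller satisfy
\[
K\gtrsim K_r,\quad\log N\gtrsim K_r,\quad M\gtrsim M_r,\quad J\gtrsim J_* .
\]
Each bound holds even if the other three resources are unlimited.
\end{theorem}

\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

To match these bounds, suppose that the matrices $A,B,C,D,\Sigma$ do not depend on the mode and that (\ref{rank}) holds. For each $i\in\mathcal I$, run the encoder of Section \ref{enc} on $Y_i$ with order $r_i$ and accuracy $\delta/c_2$, where $c_2\ge1$ is a constant. Let $b$ now denote the collection of all the arrays, and let $S_i$ be the decoded functions. Define the input
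\begin{equation}\label{ub}
u[b]=u^*+V\tilde v,\qquad\tilde v_i=\begin{cases}-S_i^{(\nu_i)},&i\in\mathcal I,\\0,&\text{otherwise.}\end{cases}
\end{equation}
Let $E$ be the intersection of the sets given by Proposition \ref{track} with $\nu=\nu_i$ and $m=|\mathcal I|$. The \textbf{codebook} $\mathcal B$ is the set of all $b$ produced by paths in $E$. Algorithm \ref{alg} gives the controller. Its test against $\mathcal B$ serves only to enforce the budgets on paths outside $E$.

\begin{algorithm}
\caption{Multiscale replanning.}\label{alg}
\begin{algorithmic}[1]
\State Set $b\gets0$ and follow the plan $u[b]=u^*$
\For{each time stamp $t$, in increasing order}
\State Compute the entries (\ref{code}) with stamp $t$
\If{some member of $\mathcal B$ has all entries computed so far}
\State Insert the new entries in $b$
\State If one of them is nonzero, replan to $u[b]$
\Else
\State Take the first $b'\in\mathcal B$ that agrees with $b$ before $t$
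\State Replan to $u[b']$, follow it to the end, and stop
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Since $(Y_i)_i=U(e-G_uv)$, this controller needs to measure only the output $y$. Theorem \ref{th2} allows its competitors to observe the whole past of the wind.

\begin{theorem}\label{th3}
Let $0<\delta\le\beta$.

(a) Suppose that only $f_q$ depends on the mode, that $G_w\ne0$, and that (\ref{rank}) holds. For a suitable $c_2$, Algorithm \ref{alg} is $(\delta,\epsilon,\gamma)$-safe and has, simultaneously,
\[
K\lesssim K_r,\quad\log N\lesssim K_r,\quad M\lesssim M_r,\quad J\lesssim J_* .
\]

(b) Let all matrices depend on the mode. Suppose that $D_q=0$ and $\Sigma_q=B_qF_q$ for some matrices $F_q$. Then a safe controller that observes $z$ has, simultaneously, $K\lesssim K_1$, $\log N\lesssim K_1$, $M\lesssim M_1$ and $J\lesssim\beta+1/\delta$. These orders are optimal for $\delta\le c_0\beta$ if $C_q\Sigma_q\ne0$ in some mode.
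\end{theorem}

\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

When the matrices switch, some hypothesis beyond the rank test in each mode is needed. For example, let $dx=dz$, $y=0$ in a first mode and $dx=0$, $y=x$ in a second. Both modes pass the test, but no input can remove the noise stored in $x$.

\begin{corollary}\label{cor}
Assume the hypotheses on the system in Theorem \ref{th3}(a).

(a) For $K\ge1$, the infimum of the margins $\delta$ of safe controllers with $K$ replannings has order
\[
\delta_K=K^{1/2-r}+\beta K^{-r}.
\]

(b) Let $\varphi$ be confining around $y^*$, and let
\[
\rho=\max\Big\{1,\ \max_{i\in\mathcal I}\frac{2\nu_i-1}{2r_i-1}\Big\}.
\]
Require $\varphi$ to hold with probability at least $1-\epsilon$ under every admissible gust. For all large $\beta$, the least budgets satisfy
\[
K\asymp\log N\asymp\beta^{1/r},\quad M\asymp\beta^{2/(2r-1)},\quad J\asymp\beta^\rho ,
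\]
and one controller attains all four orders. The constants may also depend on $\varphi$ and $y^*$.
\end{corollary}

\begin{IEEEproof}
(a) If a safe controller has $\delta>c_0\beta$, then $\delta\gtrsim\delta_K$ because $\delta_K\le2\beta$. Otherwise $K\gtrsim K_r$, which again gives $\delta\gtrsim\delta_K$. Conversely, take $\delta=c\,\delta_K$ with $c\ge1$ large, so that $K_r\le2c^{-1/r}K$. If $\delta\le\beta$, Theorem \ref{th3} gives a safe controller with at most $K$ replannings. If $\delta>\beta$, feedforward control has margin $c_1\beta\lesssim\delta_K$.

(b) Apply Theorem \ref{th2} with $\delta=\delta_+$ and Theorem \ref{th3} with $\delta=\delta_-$. The deviation $e$ produced by Algorithm \ref{alg} is continuous, so its bound holds at every time.
\end{IEEEproof}

\section{Wind Turbine Generator Controller Synthesis}
\subsection{Case Study I: Coordinated Control}
In the linearized four-bus model of \cite{Xu}, the modes differ only in a constant ramp rate. The inputs are the WTG set point $u^w$ and the storage power $u^s$. The specification bounds the rotor speed deviation and the grid frequency deviation from time zero, and we take these as the outputs. The WTG equations involve neither $u^s$ nor the grid frequency, so
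\[
G_u=\begin{bmatrix}R_u&0\\PW_u&P\end{bmatrix},\qquad G_w=\begin{bmatrix}R_w\\PW_w\end{bmatrix}.
\]
Here $P$ maps injected power to frequency and has relative degree one. The proper functions $W_u,W_w$ give the power of the wind farm, and $R_u,R_w$ give the rotor speed. The noise enters only the differential equation of the rotor. Hence $R_w$ has relative degree one and $W_w$ is strictly proper.

Assume that $R_u\ne0$, and let $\nu\ge1$ be its relative degree. Its value depends on the numerical linearization, so we keep it as a parameter. With $U=I$ and
\[
V=\begin{bmatrix}1&0\\-W_u&1\end{bmatrix}\diag\Big(\frac1{s^\nu R_u},\frac1{sP}\Big)
\]
we get $G_uV=\diag(s^{-\nu},s^{-1})$. The rank test holds, $r=r_1=1$, and the second channel contributes only $O(\beta)$ to $J_*$. For $\delta\le c_0\beta$ the least budgets are therefore
\begin{gather*}
K\asymp\log N\asymp\frac1{\delta^2}+\frac\beta\delta,\qquad M\asymp\frac{\beta^2+\log_+(1/\delta)}{\delta^2},\\
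J\asymp\delta^{1-2\nu}+\delta\,(\beta/\delta)^{2\nu-1}.
\end{gather*}

Now fix the specification, suppose that the nominal trajectory satisfies it robustly, and let $\gamma=0$ and $\epsilon\to0$. Replanning on events needs $\Theta(\sqrt{\log(1/\epsilon)})$ updates, while replanning at fixed instants needs $\Theta(\log(1/\epsilon))$. In particular, any law with $N_t\ge1$ fixed decision instants, such as that of \cite{Xu}, fails with probability at least $e^{-cN_t}$, however many trajectories it stores. The least energy budget has order $(\log\frac1\epsilon)^{\nu-1/2}$. One additional lag between the set point and the rotor, from $\nu=1$ to $\nu=2$, triples the exponent.

\subsection{Case Study II: A Single Device}
With storage alone, $\det[G_u\ G_w]=-PR_w\ne0$, so the rank test fails. With the WTG alone, the determinant is $P(R_uW_w-R_wW_u)$. Suppose that the set point feeds through to the power output, that is, $W_u(\infty)\ne0$. Then $R_wW_u$ has relative degree one and $R_uW_w=O(s^{-2})$, so the test fails again. By Theorem \ref{th1}(b), neither device alone can then push the failure probability below a positive constant, whatever its budgets. By Case Study I, the two devices together can.

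If only the grid frequency is constrained, storage alone suffices. When $W_w$ has relative degree one, the single channel has $(r,\nu)=(2,1)$. For $\delta\le c_0\beta$ this gives $K\asymp\delta^{-2/3}+\sqrt{\beta/\delta}$ and $J\asymp\beta$. The energy then stays bounded as the margin tends to zero.

\section{Conclusions}
For linear time-invariant systems with switched forcing and no input amplitude limits, a rank test decides whether feedback can improve the order of the feedforward margin. When it can, (\ref{Kr})--(\ref{Jr}) give the cost in replannings, bits, decision instants and energy, and one controller is optimal for all four up to constants. We have not optimized these constants, which depend on the system and the horizon and may be large. The lower bounds extend to switched matrices. Matching upper bounds for that case, beyond Theorem \ref{th3}(b), are left open.

\section*{Appendix}
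\noindent\textbf{Proof of Proposition \ref{track}}:

\emph{Step 1: normalized differences.} The function $Y$ has $r-1$ continuous derivatives on $(-\infty,1]$, and for $t\ge0$
\[
X(t):=Y^{(r-1)}(t)=H^{(r-1)}(0)z(t)+\int_0^tH^{(r)}(t-s)z(s)\,ds .
\]
If $z=\int_0^\cdot g$, then $\norm{X'}_2\lesssim\norm g_2$. Define the linear functionals
\[
\zeta_{0k}=h_0^{\frac12-r}\nabla^rY^0_k,\qquad\zeta_{jk}=h_j^{\frac12-r}\nabla^{r+1}Y^j_k\quad(1\le j\le\ell).
\]
Let $\mathsf B$ be the $r$-fold convolution of the indicator of $[0,1)$. For $z=\int_0^\cdot g$, repeated integration gives
\[
\nabla^rY^j_k=h_j^{r-1}\int\mathsf B(k-s/h_j)X'(s)\,ds .
\]
Thus for $j\ge1$ we have $\zeta_{jk}=\langle X',\chi_{jk}\rangle$ with $\chi(t)=\mathsf B(-t)-\mathsf B(-t-1)$, and Proposition \ref{bessel} applies. For $j=0$ we use the Cauchy--Schwarz inequality and bounded overlap. Together these give
\begin{equation}\label{CM}
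\sum_{j,k}\zeta_{jk}^2\lesssim\norm g_2^2\qquad\text{when }z=\textstyle\int_0^\cdot g .
\end{equation}
In particular, for $z=w$ the $\zeta_{jk}$ are centred Gaussian variables with uniformly bounded variances.

Let $\lambda_j=\eta_jh_j^{1/2-r}=2^{j(r-3/4)}\delta n^{r-1/2}$. Since $n\ge K_r$,
\begin{equation}\label{lam}
\lambda_j\ge2^{j/4}\lambda_0,\qquad\lambda_0\ge1,\qquad n\lambda_0^2\ge\beta^2 .
\end{equation}
For $j\ge1$ we have $b_{jk}=[\zeta_{jk}/\lambda_j]$. The rounding rule gives
\begin{equation}\label{round}
\begin{split}
\lambda_j|b_{jk}|&\le2\,(|\zeta_{jk}|-\lambda_j/2)_+\quad(j\ge1),\\
|b_{0k}|&\le|\zeta_{0k}|/\lambda_0+2^r .
\end{split}
\end{equation}

\emph{Step 2: the set $E$.} Put $\bar\nu=\max(\nu,r)$ and $\mu=\bar\nu-r$. Define nonnegative functionals by
\begin{align*}
F_1^2&=\sum_k\zeta_{0k}^2+\sum_{j=1}^\ell\sum_k(|\zeta_{jk}|-\lambda_j/2)_+^2,\\
F_2^2&=\sum_{j=1}^\ell4^{j\mu}\sum_k(|\zeta_{jk}|-\lambda_j/2)_+^2,\\
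F_3&=\sup_{|t-s|\le h_\ell}|X(t)-X(s)|,\qquad F_4=\norm X_\infty .
\end{align*}
By (\ref{CM}) and $\norm{X'}_2\lesssim\norm g_2$, their constants $\Gamma$ in (\ref{conc}) are $\lesssim1$, $2^{\ell\mu}$, $\sqrt{h_\ell}$ and $1$, respectively.

Now let $z=w$. By (\ref{lam}) and the Gaussian tail bound,
\[
\E F_2^2\lesssim\sum_{j\ge1}4^{j\mu}\,2^jn\,e^{-c2^{j/2}}\lesssim n,
\]
and likewise $\E F_1^2\lesssim n$. The integral term in $X$ is Lipschitz in $t$ with constant $\lesssim\norm w_\infty$. So the usual bound for the Brownian modulus of continuity gives $\E F_3\lesssim\sqrt{h_\ell\log(2/h_\ell)}$. Also $\E F_4\lesssim1$.

Apply (\ref{conc}) four times, with $4m$ in place of $m$. We obtain a set $E$ with $P_g(E)\ge1-\epsilon/m$ for all admissible $g$, defined by the inequalities
\begin{equation}\label{E}
\begin{gathered}
F_1\lesssim\sqrt n+\beta,\qquad F_2\lesssim\sqrt n+2^{\ell\mu}\beta,\\
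F_3\lesssim\sqrt{h_\ell}\,\big(\beta+\sqrt{\log(2/h_\ell)}\big),\qquad F_4\lesssim\beta .
\end{gathered}
\end{equation}
From now on $z\in E$.

\emph{Step 3: proof of (i).} Let $Y_{(j)}(t)=QY^j(t/h_j)$. Expand each difference $Y_{(j)}-Y_{(j-1)}$ by Proposition \ref{atoms} and compare with (\ref{S}). The rounding error at level $j$ is at most $\eta_j$, and the supports within a level have bounded overlap. Hence
\[
\norm{S-Y_{(\ell)}}_\infty\lesssim\sum_{j\ge0}\eta_j\lesssim\delta .
\]
On $[t-(r+2)h_\ell,t]$, the function $Y$ differs by $\lesssim h_\ell^{r-1}F_3$ from its Taylor polynomial of degree $r-1$ at $t$. Since $Q$ reproduces this polynomial,
\[
\norm{Y-Y_{(\ell)}}_\infty\lesssim h_\ell^{r-1/2}\big(\beta+\sqrt{\log(2/h_\ell)}\big)\lesssim\delta .
\]
The last step uses $h_\ell\le1/M_r$ and $\log(2/h_\ell)\le\log(6M_r)\lesssim\beta^2+\log_+(1/\delta)$.

\emph{Step 4: proof of (ii).} By (\ref{lam}) and (\ref{E}), $F_1^2\lesssim n\lambda_0^2$. By (\ref{round}), $\sum_kb_{0k}^2\lesssim n$, and $\sum_kb_{jk}^2\le4F_1^2/\lambda_j^2\lesssim2^{-j/2}n$ for $j\ge1$.

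\emph{Step 5: the derivative of order $\bar\nu$.} On $[k,k+1]$, the derivative $(Qp)^{(\bar\nu)}$ is linear in $p_{k-r-1},\dots,p_k$. It vanishes if $\nabla^rp_k=\nabla^rp_{k-1}=0$, since these values then lie on a polynomial of degree less than $r$. It is therefore $\lesssim|b_{0k}|+|b_{0,k-1}|$, where entries with index at most zero are zero. By (ii), the first term of (\ref{S}) contributes $\lesssim\delta n^{\bar\nu}$ to $\norm{S^{(\bar\nu)}}_2$.

The functions $\psi_0^{(\bar\nu)}$ and $\psi_1^{(\bar\nu)}$ have integral zero. By Proposition \ref{bessel} and (\ref{round}), the square of the contribution of the other terms is
\[
\lesssim\sum_{j\ge1,k}\eta_j^2h_j^{1-2\bar\nu}b_{jk}^2=\sum_{j\ge1,k}h_j^{-2\mu}\lambda_j^2b_{jk}^2\le4n^{2\mu}F_2^2 .
\]
Since $\lambda_0\ge1$, we have $n^{\mu+1/2}\le\delta n^{\bar\nu}$. With (\ref{E}) this gives
\begin{equation}\label{en}
\norm{S^{(\bar\nu)}}_2\lesssim\delta n^{\bar\nu}+\beta M_r^{\mu}.
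\end{equation}

\emph{Step 6: proof of (iii) for $\nu\ge r$.} We have $\beta/\delta\ge1$ and $\nu/r\le(2\nu-1)/(2r-1)$, so $\delta n^\nu\lesssim J_{r,\nu}$. If $\beta^2\ge\log_+(1/\delta)$, then
\[
\beta M_r^\mu\lesssim\beta(\beta/\delta)^{\frac{2\mu}{2r-1}}=\delta(\beta/\delta)^{\frac{2\nu-1}{2r-1}} .
\]
Otherwise $\delta<1$, and $\beta M_r^\mu$ is $\lesssim\delta^{-2\mu/(2r-1)}$ times a fixed power of $\log(1/\delta)$. This is $\lesssim\delta^{-(2\mu+1)/(2r-1)}=\delta^{1-2\nu/(2r-1)}$.

\emph{Step 7: proof of (iii) for $\nu<r$.} Now $\mu=0$, and $\beta\le\delta n^r$, so (\ref{en}) gives $\norm{S^{(r)}}_2\lesssim\delta n^r$. For a function $f$, let $\mathcal Af$ be $n^{r-1}$ times its backward difference of order $r-1$ with step $1/n$. This is an average of copies of $f^{(r-1)}$ delayed by at most $(r-1)/n$. Hence
\begin{gather*}
\norm{S^{(r-1)}-\mathcal AS}_2\lesssim n^{-1}\norm{S^{(r)}}_2\lesssim\delta n^{r-1},\\
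\norm{\mathcal A(S-Y)}_2\lesssim\delta n^{r-1},\qquad\norm{\mathcal AY}_2\le F_4\lesssim\beta ,
\end{gather*}
where the middle bound uses (i). Moreover, $\delta n^{r-1}\lesssim\delta^{1/(2r-1)}+\delta^{1/r}\beta^{1-1/r}\lesssim\beta$. So $\norm{S^{(r-1)}}_2\lesssim\beta$, and integration from zero gives the same bound for the lower derivatives. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{th1}}:

Let $\Psi$ be the transition matrix of (\ref{sys}). For $v=0$,
\begin{equation}\label{ff}
e(t)=C_{q(t)}\int_0^t\Psi(t,s)\Sigma_{q(s)}\,dz(s).
\end{equation}
The kernel is bounded and has bounded variation in $s$, uniformly in $t$. So $\norm e_\infty\lesssim\norm z_\infty$. Now (\ref{conc}) with $F=\norm z_\infty$ proves the first claim.

For the lower bounds, fix a dwell interval of the mode in question, and let $\Lambda$ be its length. Start the operators of Section \ref{inf} at its left end. Then (\ref{chan}) holds there with an additional term, the filtered free response, which is determined by the earlier wind. Fix $i\in\mathcal I$ and a cell $(t_l,t_l+\tau)$ in the dwell interval. The wind increments after $t_l$ contribute exactly $\xi_l$ of (\ref{xi}) to the average of $Y_i$ over the cell, where
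\begin{equation}\label{sig}
\kappa(s)=\frac1\tau\int_0^{\tau-s}H_i(t)\,dt,\qquad\sigma\gtrsim\tau^{r_i-1/2}.
\end{equation}
The bound on $\sigma$ holds for small $\tau$ because $H_i$ has a nonzero leading term of order $r_i-1$. It extends to all $\tau\le\Lambda$ by continuity and positivity. On the event $\norm e_\infty\le\delta$, every cell average of $\tilde e_i$ has modulus $\lesssim\delta$.

Take the whole dwell interval as the only cell. If the input is deterministic, take any $i\in\mathcal I$. If the rank test fails, take $i\in\mathcal I$ with $i>d$, so that (\ref{chan}) has no input term. In both cases the cell average of $\tilde e_i$ is $a_1+\xi_1$, with $a_1$ determined by $z|_{[0,t_1]}$. Proposition \ref{pred}(b) shows that safety forces $\delta\gtrsim\beta$. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{th2}}:

We keep the setting of (\ref{sig}). For the first three bounds, take $i$ with $r_i=r$. Suppose that at time $t_l$ we guess the input on cell $l$ from $z|_{[0,t_l]}$. Let $a_l$ be the cell average of $\tilde e_i$ produced by the past input, the guessed input, and the wind frozen at $t_l$. If the guess is correct, the true cell average is $a_l+\xi_l$. So for a suitable $\Delta\asymp\delta$, on the event $\norm e_\infty\le\delta$, only cells with a wrong guess can be misses.

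\emph{Replannings.} Divide the dwell interval into $L=8(K+1)$ equal cells. Guess the plan $u^k$ for which $T_k\le t_l<T_{k+1}$. This plan is determined by $z|_{[0,t_l]}$. The guess can be wrong only if some $T_k$ lies inside the cell, which happens for at most $K$ cells. Proposition \ref{pred}(a) gives
\[
\delta\gtrsim L^{1/2-r}+\beta L^{-r},
\]
so $K+1\gtrsim K_r$. For small $c_0$, the quantity $K_r\ge c_0^{-1/r}$ is large, and hence $K\gtrsim K_r$.

\emph{Signals.} Take $L=8(\lfloor\log_2N\rfloor+1)$ equal cells. Among the $N$ possible inputs, call those that agree with $u$ on $[0,t_l]$ consistent. Guess the most frequent restriction to cell $l$ among them, with a fixed rule for ties. A wrong guess reduces the number of consistent signals by at least half, and $u$ itself stays consistent. So at most $\log_2N$ guesses are wrong. The previous calculation gives $\log N\gtrsim K_r$.

\emph{Decision instants.} Divide the dwell interval into $2(M+1)$ equal cells. Keep $L=M+1$ cells that contain no decision instant. On these cells the current plan is always a correct guess. Proposition \ref{pred}(b) gives
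\[
\delta\gtrsim L^{1/2-r}\big(\beta+\sqrt{\log L}\big).
\]
In particular $L^{r-1/2}\gtrsim1/\delta$, so $\beta^2+\log L\gtrsim\beta^2+\log_+(1/\delta)$. Substituting this back gives $L\gtrsim M_r$, and so $M\gtrsim M_r$ for small $c_0$.

\emph{Energy.} Fix any $i\in\mathcal I$, and recall that $\norm{\tilde v_i}_2\lesssim J$. By (\ref{chan}), the average of $\tilde e_i$ over cell $l$ is
\[
a_l+\xi_l+\frac1\tau\int_0^\tau\frac{(\tau-s)^{\nu_i}}{\nu_i!}\,\tilde v_i(t_l+s)\,ds ,
\]
where $a_l$ now collects the terms determined by $z|_{[0,t_l]}$. The modulus of the last term is at most $\tau^{\nu_i-1/2}$ times the $L^2$ norm of $\tilde v_i$ on the cell. Proposition \ref{pred}(b), for a single cell, gives
\begin{equation}\label{one}
\delta+\tau^{\nu_i-1/2}J\ge c\,\beta\,\tau^{r_i-1/2}\qquad(0<\tau\le\Lambda).
\end{equation}
For small $c_0$, the choice $\tau=\Lambda$ gives $J\gtrsim\beta$. The solution of $c\beta\tau^{r_i-1/2}=2\delta$ is then also at most $\Lambda$, and for it (\ref{one}) gives
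\[
J\ge\delta\,\tau^{1/2-\nu_i}\gtrsim\delta\,(\beta/\delta)^{\frac{2\nu_i-1}{2r_i-1}} .
\]
Finally, divide the dwell interval into $L$ equal cells. On all but at most $L/8$ of them, the squared norm of $\tilde v_i$ is at most $8\norm{\tilde v_i}_2^2/L$. Proposition \ref{pred}(a) gives
\[
\delta+L^{-\nu_i}J\ge c'L^{1/2-r_i}
\]
for a constant $c'>0$. If $\delta\le c'/2$, take $L=\lfloor(c'/2\delta)^{2/(2r_i-1)}\rfloor$. Then $J\ge\delta L^{\nu_i}\gtrsim\delta^{1-2\nu_i/(2r_i-1)}$. If $\delta>c'/2$, this last quantity is $\lesssim\delta\le\beta\lesssim J$. We have bounded all three terms of $J_{r_i,\nu_i}$, so $J\gtrsim J_*$. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{th3}}:

(a) The restriction of $u[b]$ to $[0,t]$ depends only on entries with stamps before $t$, because (\ref{S}) has this property and $V$ is causal. So each new plan agrees with the input already applied. On every path, the applied input equals $u[b]$ for some $b\in\mathcal B$. On $E$ the test in line 4 always succeeds, and $b$ is the true array.

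\emph{Safety.} We have $P_g(E)\ge1-\epsilon$ for every admissible gust. On $E$, (\ref{chan}) and (\ref{ub}) give $\tilde e_i=Y_i-S_i$ for $i\in\mathcal I$, and $\tilde e_i=0$ otherwise. By Proposition \ref{track}(i), $\norm e_\infty\lesssim\delta/c_2$, with a constant independent of $c_2$. Fix $c_2$ so that $\norm e_\infty\le\delta$. Replacing $\delta$ by $\delta/c_2$ changes (\ref{Kr})--(\ref{Jr}) only by constant factors. Also $K_{r_i}\lesssim K_r$ and $M_{r_i}\le M_r$ for $i\in\mathcal I$, since $r_i\ge r$ and $\delta\le\beta$.

\emph{Energy, decision instants and replannings.} Every $b\in\mathcal B$ comes from a path in $E$. So Proposition \ref{track}(iii) gives $\norm{u[b]-u^*}_2\lesssim J_*$. Plans change only at time stamps, of which there are $\lesssim M_r$. The entries are integers, so by Proposition \ref{track}(ii) each $b\in\mathcal B$ has $\lesssim\sum_j2^{-j/2}K_r\lesssim K_r$ nonzero entries. The algorithm replans at most once for each of them, and at most once more in line 9.

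\emph{Signals.} For $a\ge1$ we have $\sum_{k\in\mathbb Z}e^{-ak^2}\le1+4e^{-a}$. So the number of points of $\mathbb Z^{L}$ with squared norm at most $R$ is at most $\exp(aR+4Le^{-a})$. At level $j$ of a channel, take $L=2^jn$, $R\lesssim2^{-j/2}n$ and $a=j+1$. The logarithm of the number of possible arrays of that channel is then
\[
\lesssim n\sum_{j\ge0}\big((j+1)2^{-j/2}+2^je^{-j}\big)\lesssim n .
\]
Summing over the channels gives $\log N\le\log|\mathcal B|\lesssim K_r$.

(b) Encode each coordinate of $z$ with $r=\nu=1$, and let $S$ be the vector of decoded functions. Run Algorithm \ref{alg} with $u[b]=u^*-F_{q(t)}S'$. Then $e$ is given by (\ref{ff}) with $z-S$ in place of $z$, so $\norm e_\infty\lesssim\norm{z-S}_\infty$. The proof of (a) now applies, and $J_{1,1}\asymp\beta+1/\delta$.

For optimality, take a mode with $C_q\Sigma_q\ne0$. It has $r=1$, and it passes the rank test because $G_w=G_uF_q$. All its $\nu_i$ are at least one because $D_q=0$. A channel with $r_i=1$ therefore gives $J_*\gtrsim\beta+1/\delta$, and Theorem \ref{th2} gives the four matching bounds. \hfill$\blacksquare$

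\begin{thebibliography}{99}
\bibitem{Xu} Z. Xu, A. Julius, U. Topcu, and J. H. Chow, ``Controller synthesis of wind turbine generator and energy storage system with stochastic wind variations under temporal logic specifications,'' arXiv:1911.11347, 2019.
\bibitem{Liu} Z. Liu, S. Jafarpour, and Y. Chen, ``Safety verification of nonlinear stochastic systems via probabilistic tube,'' arXiv:2503.03328, 2025.
\bibitem{Ma} L. Ma, Z. Liu, G. Chou, and Y. Chen, ``Feedback motion planning for stochastic nonlinear systems with signal temporal logic specifications,'' arXiv:2605.02361, 2026.
\bibitem{Sharma} V. Sharma and V. Katewa, ``Minimum-energy control for stochastic linear systems,'' arXiv:2610.13424, 2026.
\bibitem{Willems} J. C. Willems, ``Almost invariant subspaces: An approach to high gain feedback design, Part I,'' \emph{IEEE Trans. Autom. Control}, vol. 26, 1981.
\bibitem{Astrom} K. J. {\AA}str\"om and B. Bernhardsson, ``Comparison of Riemann and Lebesgue sampling for first order stochastic systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2002.
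\bibitem{Rabi} M. Rabi, G. V. Moustakides, and J. S. Baras, ``Adaptive sampling for linear state estimation,'' \emph{SIAM J. Control Optim.}, vol. 50, 2012.
\bibitem{Guo} N. Guo and V. Kostina, ``Optimal causal rate-constrained sampling for a class of continuous Markov processes,'' arXiv:2002.01581, 2020.
\bibitem{Cuvelier} T. Cuvelier, R. Ogden, and T. Tanaka, ``Minimum bitrate neuromorphic encoding for continuous-time Gauss--Markov processes,'' arXiv:2309.06504, 2023.
\bibitem{Creutzig} J. Creutzig, T. M\"uller-Gronbach, and K. Ritter, ``Free-knot spline approximation of stochastic processes,'' \emph{J. Complexity}, vol. 23, 2007.
\bibitem{Dereich} S. Dereich, F. Fehringer, A. Matoussi, and M. Scheutzow, ``On the link between small ball probabilities and the quantization problem for Gaussian measures on Banach spaces,'' \emph{J. Theoret. Probab.}, vol. 16, 2003.
\bibitem{Birman} M. Sh. Birman and M. Z. Solomyak, ``Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$,'' \emph{Mat. Sb.}, vol. 73, 1967.
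\bibitem{Lifshits} M. Lifshits and E. Setterqvist, ``Energy of taut strings accompanying Wiener process,'' \emph{Stochastic Process. Appl.}, vol. 125, 2015.
\bibitem{Cohen} A. Cohen, W. Dahmen, I. Daubechies, and R. DeVore, ``Tree approximation and optimal encoding,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 11, 2001.
\bibitem{Butzer} P. L. Butzer and R. L. Stens, ``Linear prediction by samples from the past,'' in \emph{Advanced Topics in Shannon Sampling and Interpolation Theory}. Springer, 1993.
\bibitem{Littlestone} N. Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' \emph{Machine Learning}, vol. 2, 1988.
\bibitem{Bogachev} V. I. Bogachev, \emph{Gaussian Measures}. Amer. Math. Soc., 1998, Sec. 4.5.
\bibitem{Fainekos} G. E. Fainekos and G. J. Pappas, ``Robustness of temporal logic specifications for continuous-time signals,'' \emph{Theoret. Comput. Sci.}, vol. 410, 2009.
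\bibitem{Vardulakis} A. I. G. Vardulakis, D. J. N. Limebeer, and N. Karcanias, ``Structure and Smith--MacMillan form of a rational matrix at infinity,'' \emph{Int. J. Control}, vol. 35, 1982.
\end{thebibliography}
\end{document}
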